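# DISTANCE TO UNSOLVABILITY UNDER DISCRETIZATION IN LINEAR OPTIMIZATION: THE SHARP ORDER FOR ABSOLUTE NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear optimization problem in $\mathbb R^n$ with arbitrarily many constraints is usually solved by keeping only $k$ of them. We ask how much of the distance to unsolvability must be lost, in the worst case, when these constraints are chosen optimally and must also approximate the optimal value. For every absolute norm and every $k\ge C_0n$, where $C_0$ is a universal constant, we determine the loss up to universal factors. It is a geometric invariant of the norm evaluated at $k/n$. Its order is $1+n^2/k$ for the $1$-norm and $1+\sqrt{n/\log(k/n)}$ for the $p$-norms with $p\ge2$. The upper bound holds for all norms, and has the right order for all of them when $k/n$ is bounded. The main tool is a sampling theorem. Given an $N$-dimensional space of integrable functions and $\kappa\ge1$, there are $O(\kappa N)$ points such that every function in the space which is nonnegative at these points satisfies $\int f^-\le\kappa^{-1}\int f^+$.

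**Key words.** distance to ill-posedness, solvability, discretization, linear semi-infinite programming, quantitative Steinitz theorem, entropy

**AMS subject classifications.** 90C34, 90C31, 52A35, 52A27, 46B07

**1. Introduction.** The distance to ill-posedness of a linear optimization problem enters the bounds on the size of its solutions, on the Lipschitz constant of its optimal value [12], and on the running time of algorithms [14], [24]. When the constraints are very numerous, however, an algorithm is normally applied to a subproblem with few of them [16]. It is then the distance of the subproblem that matters, and this can be arbitrarily small even when the optimal value is the right one. This paper studies how many constraints are needed to retain a given fraction of the distance.

We consider problems in $\mathbb R^n$, $n\ge2$, of the form

$$
\pi:\qquad \text{Inf } c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ \ t\in T, \tag{1}
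$$

where $T$ is an arbitrary nonempty set. The optimal value is denoted by $v$. The problems with index set $T$ form a space with the extended distance

$$
\delta(\pi_1,\pi)=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\|(a^1_t,b^1_t)-(a_t,b_t)\|\Big\},
$$

and $\Pi_s$ is the subset of those having optimal solutions. We call $\pi$ *stably solvable* if $\pi\in int(\Pi_s)$, and then write $\rho(\pi):=\delta(\pi,bd(\Pi_s))$. Cánovas, López, Parra, and Toledo [11] expressed $\rho(\pi)$ through two convex hulls of the coefficients. Their formula is our starting point.

For $\emptyset\ne S\subset T$, let $\pi_S$ be the subproblem with index set $S$, and let $v_S$ be its optimal value. The *discretization loss* $\Gamma(k)$ is the infimum of the numbers $L\ge1$ with the following property. For every $T$, every stably solvable $\pi$, and every $\varepsilon>0$, there is a stably solvable subproblem $\pi_S$ such that

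$$
|S|\le k,\qquad v_S\ge v-\varepsilon,\qquad \rho(\pi_S)\ge\rho(\pi)/L. \tag{2}
$$

Our main result, Theorem 1, determines $\Gamma(k)$ up to universal factors for every absolute norm and every $k\ge C_0n$, where $C_0$ is universal. For the $p$-norms it gives

$$
\Gamma(k)\asymp
\begin{cases}
1+\left(\dfrac{n^2}{k}\right)^{1/p}+\left(\dfrac{n}{\log(k/n)}\right)^{1-1/p}, & 1\le p<2,\\[3mm]
1+\left(\dfrac{n}{\log(k/n)}\right)^{1/2}, & 2\le p\le\infty,
\end{cases} \tag{3}
$$

with constants depending on $p$ in the first line and universal in the second. For an arbitrary norm and the same range of $k$, the loss is $O(\sqrt n+n^2/k)$. Thus order $n^{3/2}$ constraints always give a loss of $O(\sqrt n)$, and the $1$-norm requires that many.

The upper bounds come from Theorem 2, which involves no norm. Let $\mu$ be any measure on $T$ for which the coefficients are integrable, and let $k\ge C_1(n+1)$, where $C_1$ is universal. Then one can choose at most $k$ constraints so that every $x$ satisfying them obeys

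$$
\int_T(b_t-a_t'x)^+\,d\mu\ \le\ \frac{C_1(n+1)}{k}\int_T(a_t'x-b_t)^+\,d\mu. \tag{4}
$$

The total violation is therefore at most $O(n/k)$ times the total slack. No topology on $T$ is required, and there is no logarithmic factor.

Section 2 collects the notation and the known results that we use. Section 3 states Theorems 1 and 2 and proves the general upper and lower bounds on $\Gamma(k)$. Section 4 proves Theorem 2 by an entropy argument. Sections 5 and 6 make the bounds explicit for arbitrary norms and for the $p$-norms. The examples in section 7 show that the size in Theorem 2 is optimal over an exponentially long range, and that redundant constraints affect the loss. Section 8 compares the results with the literature and identifies the ideas borrowed from it.

**2. Preliminaries.** As in [11], the norm in $\mathbb R^{n+1}$ satisfies $\|(a,b)\|=\|(a,-b)\|$, and the norm in $\mathbb R^n$ is $\|a\|:=\|(a,0)\|$. Every norm in $\mathbb R^n$ arises in this way, and $\|(a,b)\|\ge\|(0_n,b)\|$. We denote by $B$ the closed unit ball in $\mathbb R^n$ and by $\|u\|_*:=\max_{y\in B}y'u$ the dual norm. The norm in $\mathbb R^n$ is *absolute* if it is invariant under changes of sign of the coordinates. For $s\in\mathbb R$ we put $s^\pm:=\max\{\pm s,0\}$.

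To problem (1) we attach the sets

$$
H:=conv\{(a_t,b_t),\ t\in T\}+\mathbb R_+(0_n,-1),\qquad Z^-:=conv\{a_t,\ t\in T;\ -c\}.
$$

The corresponding sets for $\pi_S$ are $H_S$ and $Z_S^-$.

PROPOSITION 1 (see [11, Props. 2 and 3, Thm. 2]). *A consistent problem $\pi$ is stably solvable if and only if $0_{n+1}\notin cl(H)$ and $0_n\in int(Z^-)$. In that case*

$$
\rho(\pi)=\min\{d(0_{n+1},H),\ d(0_n,bd(Z^-))\}.
$$

The first statement below is a standard consequence of Borell's lemma. The second is used only for the lower bound in Proposition 4.

PROPOSITION 2. *There are universal constants $C_B$ and $C_R$ with the following properties.*

(i) [6] *If $Y$ is an affine function and the underlying probability has a log-concave density, then $(\mathbb E Y^4)^{1/4}\le C_B\,\mathbb E|Y|$.*

(ii) [23, Thm. 1] *For finitely many vectors $z_j\in\mathbb R^N$ there are weights $w_j\ge0$, at most $C_RN$ of them nonzero, such that*

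$$
\tfrac12\sum_j|f'z_j|\le\sum_jw_j|f'z_j|\le\tfrac32\sum_j|f'z_j|\quad\text{for all }f\in\mathbb R^N.
$$

We now define the invariant that governs the loss. Given $g>0$, a random vector $u$ with finitely many values is *$g$-admissible* if

$$
\mathbb E\,(y'u-1)^+\le 1/g\quad\text{for all }y\in B.
$$

For a subspace $E\ne\{0_n\}$, let

$$
\beta_E(g):=\sup\{L:\ \text{some $g$-admissible $u$ has all its values in $E$ and satisfies }\|u\|_*\ge L\},
$$

and let $\beta:=\beta_{\mathbb R^n}$. Thus $\beta(g)$ measures how long a random vector can be if each unit functional exceeds the level $1$ by at most $1/g$ on average. We also use the $1$-summing constant of the dual norm,

$$
\Lambda:=\sup\Big\{\sum_j\|u_j\|_*:\ \sum_j|y'u_j|\le1\text{ for all }y\in B\Big\},
$$

where the supremum is over finite families.

LEMMA 1. *The following statements hold:*

(i) *The function $\beta_E$ is nonincreasing, $\beta_E\ge1$, and $\beta_E(g)\le\lambda\beta_E(\lambda g)$ for $\lambda\ge1$. In its definition one may require $\|u\|_*=L$.*

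(ii) *Let $y$ be a random point of $B$. If every fixed $u\in\mathbb R^n$ with $\mathbb E(y'u-1)^+\le1/g$ satisfies $\|u\|_*\le R$, then $\beta(g)\le R$.*

*Proof.* (i) A constant vector of dual norm $1$ is always admissible, and $(\theta s-1)^+\le\theta(s-1)^+$ for $0\le\theta\le1$.

(ii) Take a $g$-admissible vector independent of $y$ and exchange the two expectations. One of its values satisfies the stated inequality. $\square$

**3. Distance to unsolvability of finite subproblems.** The next theorem is our main result. It brings together the bounds proved in this section and in sections 5 and 6.

THEOREM 1. *There are universal constants $C_0,c_0>0$ such that the following statements hold for all $n\ge2$ and $k\ge C_0n$:*

(i) *For every norm,* $\ \Gamma(k)\le\beta\big(k/(C_0n)\big)\le C_0\,\beta(k/n)$.

(ii) *For every absolute norm,* $\ \Gamma(k)\ge\beta(k/n)/90$.

(iii) *For every norm,*

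$$
c_0\frac nk\,\Lambda\ \le\ \Gamma(k)\ \le\ \min\Big\{3\Lambda,\ 2\sqrt n+4C_0\frac{n^2}{k}\Big\}.
$$

(iv) *For the $p$-norms,* (3) *holds, with constants that depend only on $p$ and are universal for $p\ge2$.*

*Proof.* (i) See Theorem 3 and Lemma 1(i).

(ii) See Corollary 1.

(iii) Combine (i) with Propositions 3 and 4.

(iv) Combine (i) and (ii) with Proposition 5. $\square$

*Remark* 1. The lower bounds are given by ordinary linear programs, and they remain true if the condition on $v_S$ is removed from (2).

The upper bound depends on the following theorem, whose proof occupies section 4.

THEOREM 2. *There is a universal constant $C_1\ge1$ with the following property. Let $(T,\mu)$ be a measure space, let $U$ be a linear space of integrable functions $T\to\mathbb R$ of dimension at most $N$, and let $\kappa\ge1$. Then there is $S\subset T$, with $|S|\le C_1\kappa N$, such that*

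$$
f\in U,\quad f\ge0\text{ on }S\quad\Longrightarrow\quad \kappa\int f^-\,d\mu\le\int f^+\,d\mu. \tag{5}
$$

Inequality (4) is the case in which $U$ is spanned by the functions $t\mapsto a_t'x-b_t$.

*Remark* 2. Let $\phi$ be measurable with $1\le\phi\le\kappa$. By (5), $\int f\phi\,d\mu\ge0$ whenever $f\in U$ is nonnegative on $S$. Farkas' lemma then gives weights $\lambda_t\ge0$ such that $\int f\phi\,d\mu=\sum_{t\in S}\lambda_tf(t)$ for all $f\in U$. So a single set of $O(\kappa N)$ nodes supports an exact positive cubature formula for every such density. Tchakaloff's theorem [25] is the corresponding statement for one measure.

THEOREM 3. *Put $C_0:=14C_1$. For every norm one has the following:*

(i) *Let $g\ge1$, $L>\beta(g)$, and $B\subset conv(X)$ with $X\subset\mathbb R^n$. Then there is $X_0\subset X$ such that $|X_0|\le6C_1g(n+1)$ and $B\subset L\,conv(X_0)$.*

(ii) *If $k\ge C_0n$, then $\Gamma(k)\le\beta(k/(C_0n))$.*

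*Proof.* (i) Let $W:=\{u:\|u\|_*=L\}$ and consider the payoff $(y'u-1)^+$ on $B\times W$. Choose finite nets in $B$ and $W$ so fine that moving either argument to a nearest net point changes the payoff by at most $1/(4g)$.

No distribution on the net of $W$ is $g$-admissible. Hence, against any such distribution, some point of the net of $B$ has expected payoff at least $3/(4g)$. By the minimax theorem there is a finitely valued random $y\in B$ with $\mathbb E(y'u-1)^+\ge1/(2g)$ for all $u\in W$. Multiplying $y$ by an independent random sign makes its mean zero and leaves the lower bound $1/(4g)$.

Write each value of $y$ as a convex combination of points of $X$. This produces a finitely supported probability $\mu$ on $X$ with mean zero. By Jensen's inequality,

$$
\int(a'u-1)^+\,d\mu(a)\ge\frac1{4g}\quad\text{for all }u\in W. \tag{6}
$$

Apply Theorem 2 to the affine functions on the support of $\mu$, with $\kappa=6g$, and call the resulting set $X_0$. Suppose that $f(a)=1-a'u$ is nonnegative on $X_0$. Since $\int f^+d\mu=1+\int f^-d\mu$, we get

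$$
\int f^-d\mu\le\frac1{6g-1}<\frac1{4g}.
$$

By (6), $u\notin W$. Therefore $\max_{a\in X_0}a'u>1$ for every $u\in W$. Comparing support functions gives $L^{-1}B\subset conv(X_0)$.

(ii) Let $\pi$ be stably solvable and $\varepsilon>0$. Put $g=k/(C_0n)$, and take $L>\beta(g)$ and $0<r<\rho(\pi)$. Proposition 1 gives $rB\subset Z^-$. By (i), there is $S_1\subset T$ with $|S_1|\le6C_1g(n+1)$ and $(r/L)B\subset Z^-_{S_1}$.

The set

$$
G:=\{x:\ c'x\le v-\varepsilon,\ \ a_t'x\ge b_t\text{ for }t\in S_1\}
$$

is compact, since a recession direction would have nonnegative inner product with every point of $Z^-_{S_1}$. The compact convex sets $G\cap\{x:a_t'x\ge b_t\}$, $t\in T$, have empty intersection. By Helly's theorem, at most $n+1$ of them already have empty intersection. Adding their indices to $S_1$, we obtain $S$ with $v_S\ge v-\varepsilon$ and

$$
|S|\le(6C_1g+1)(n+1)\le14C_1gn=k.
$$

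The problem $\pi_S$ is consistent, $H_S\subset H$, and $(r/L)B\subset Z_S^-$. By Proposition 1 it is stably solvable and $\rho(\pi_S)\ge r/L$. Finally, $r$ and $L$ may be taken arbitrarily close to $\rho(\pi)$ and $\beta(g)$. $\square$

Theorem 3 spends order $n$ constraints for each unit of $g$. The following construction shows why this is necessary. It uses $m$ auxiliary directions to split each coefficient vector into $m$ pieces that are useful only together.

THEOREM 4. *For every norm, every subspace $E$ of codimension $m$ with $1\le m<n$, and every $k\ge1$,*

$$
\Gamma(k)\ge\tfrac2{15}\,\beta_E(k/m).
$$

*Proof.* Choose a basis $w_1,\dots,w_m$ of a complement of $E$, with $\|w_i\|_*=1/(3m)$. Every $x\in\mathbb R^n$ is uniquely of the form $x=u+\sum_i\xi_iw_i$ with $u\in E$. Choose also a finite set $Y\subset B$ such that $\|u\|_*\le2\max_{y\in Y}y'u$ for all $u$.

Let $T:=(Y\times\{1,\dots,m\})\cup\{0,1,\dots,m\}$, and define the vectors $a_t$ by

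$$
a_{(y,i)}'x=y'u-\xi_i,\qquad a_i'x=-\xi_i\ \ (1\le i\le m),\qquad a_0'x=\frac1m\sum_i\xi_i.
$$

Suppose that $a_t'x\le1$ for all $t$. Then some $\xi_i$ is at most $1$, so $y'u\le2$ for all $y\in Y$, and $\|u\|_*\le4$. Moreover $\sum_i|\xi_i|\le3m$. Hence $\|x\|_*\le5$, which shows that $\frac15B\subset conv\{a_t,\ t\in T\}$.

Put $c=-a_0$ and $b_t=-1/\|(0_n,1)\|$ for all $t$. The origin is feasible and $d(0_{n+1},H)\ge1$. By Proposition 1, the resulting problem $\pi$ is stably solvable and $\rho(\pi)\ge1/5$.

Now let $|S|\le k$. Take a $(k/m)$-admissible vector with values in $E$ and dual norm at least $L\ge1$. By averaging, one of its values $u$ satisfies

$$
\sum_{(y,i)\in S}(y'u-1)^+\le m.
$$

Define

$$
\xi_i:=\sum_{y:\,(y,i)\in S}(y'u-1)^+,\qquad x:=u+\sum_i\xi_iw_i.
$$

Then $a_t'x\le1$ for all $t\in S\cup\{0\}$, and therefore $a'x\le1$ on $Z_S^-$. On the other hand, $\|x\|_*\ge L-1/3\ge2L/3$. If $\pi_S$ is stably solvable, Proposition 1 gives $\rho(\pi_S)\le3/(2L)$. Thus $\rho(\pi)/\rho(\pi_S)\ge2L/15$. $\square$

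COROLLARY 1. *If the norm is absolute, then $\Gamma(k)\ge\beta(k/n)/90$ for every $k\ge1$.*

*Proof.* Put $g=k/n$. Split the coordinates into two sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with coordinate projections $P_1$ and $P_2$. Both map $B$ into itself.

Let $u$ be $g$-admissible with $\|u\|_*\ge L$. Then $P_1u$ and $P_2u$ are $g$-admissible, and one of them has dual norm at least $L/2$ with probability at least $1/2$. Conditioned on this event, it is $(g/2)$-admissible. Hence the range $E$ of one of the projections satisfies $\beta_E(g/2)\ge\beta(g)/2$.

The codimension $m$ of $E$ is at least $n/3$. By Lemma 1(i),

$$
\beta_E(k/m)\ge\beta_E(3g)\ge\tfrac16\beta_E(g/2)\ge\tfrac1{12}\beta(g),
$$

and Theorem 4 applies. $\square$

**4. Nonnegativity on few indices.** This section proves Theorem 2. Until the last step we assume that $T$ is finite, with weights $\mu_t>0$, and that $U$ contains the constant functions and has dimension $N$. The case $N=1$ is then trivial, so let $N\ge2$.

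After choosing a basis, the elements of $U$ are the functions $t\mapsto f'z_t$, $f\in\mathbb R^N$. The vectors $z_t$ span $\mathbb R^N$ and lie in an affine hyperplane that misses the origin. For $S\subset T$ and $\gamma\ge0$, put

$$
\bar z:=\sum_{t\in T}\mu_tz_t,\qquad D:=\sum_{t\in T}[0,\mu_tz_t],\qquad K_S:=cone\{z_t,\ t\in S\},
$$

$$
Q(S,\gamma):=\{x\in\mathbb R^N:\ x+\gamma D\subset K_S\}.
$$

Suppose that $\bar z\in Q(S,\gamma)$ and that $f'z_t\ge0$ on $S$. Minimizing $f'x$ over $\bar z+\gamma D$ gives

$$
\sum_t\mu_t\,f'z_t\ \ge\ \gamma\sum_t\mu_t(f'z_t)^-. \tag{7}
$$

It therefore suffices to find a small $S$ with $\bar z\in Q(S,\gamma)$ for some $\gamma\ge\kappa$.

We measure how deep $\bar z$ lies in a closed convex set $Q$ by

$$
h(Q):=\inf_{\ell\in\mathbb R^N}\ \log\int_Qe^{-\ell'(x-\bar z)}\,dx,
$$

and write $h(S,\gamma):=h(Q(S,\gamma))$. This is the dual expression for the largest entropy of a distribution on $Q$ with mean $\bar z$. It is monotone under inclusion.

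LEMMA 2. *One has $h(S,\gamma)<+\infty$, and the following statements hold:*

(i) *$h(S,\gamma)>-\infty$ if and only if $\bar z\in int(Q(S,\gamma))$. In that case the infimum is attained at some $\ell$ with $\ell'z_t>0$ for all $t\in S$, and the probability on $Q(S,\gamma)$ with density proportional to $e^{-\ell'x}$ has mean $\bar z$.*

(ii) *The function $h(S,\cdot)$ is nonincreasing and continuous from the left.*

*Proof.* If $K_S$ has empty interior, then $h(S,\cdot)\equiv-\infty$. Otherwise $Q=Q(S,\gamma)$ is contained in $K_S$ and contains a translate of $K_S$. So the integral is finite exactly on the nonempty open set

$$
O:=\{\ell:\ \ell'z_t>0\text{ for all }t\in S\}.
$$

(i) If $\bar z\notin int(Q)$, take $f\ne0_N$ with $f'(x-\bar z)\ge0$ on $Q$. Along $\ell+sf$, with $\ell\in O$ and $s\to+\infty$, the integral tends to zero.

If $\bar z\in int(Q)$, the integral is positive and lower semicontinuous in $\ell$, and it tends to infinity as $\ell$ does. It therefore attains its minimum at a point of $O$. The gradient vanishes there, which is the assertion about the mean.

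(ii) If $\gamma_i\uparrow\gamma$, the sets $Q(S,\gamma_i)$ decrease to $Q(S,\gamma)$. For each $\ell\in O$ the integrals decrease to the limiting one, and the infima over $i$ and $\ell$ commute. $\square$

When $Q=Q(S,\gamma)$ and $h(Q)$ is finite, we take $\ell$ from Lemma 2 and define a measure on all of $\mathbb R^N$ by

$$
\nu(A):=\int_Ae^{-\ell'x}dx\Big/\int_Qe^{-\ell'x}dx.
$$

The next lemma says that a small change of $\nu$-mass produces a comparable change of $h$, even though the minimizer $\ell$ moves.

LEMMA 3. *There is a universal $\eta_0>0$ such that, for $Q$ and $\nu$ as above, $0\le\eta\le\eta_0$, and every closed convex set $Q_1$, one has the following:*

(i) *If $Q_1\subset Q$ and $\nu(Q_1)\ge1-\eta$, then $h(Q_1)\ge h(Q)-2\eta$.*

(ii) *If $Q_1\supset Q$ and $\nu(Q_1)=1+\eta$, then $h(Q_1)\ge h(Q)+\eta/2$.*

*Proof.* By the definitions,

$$
h(Q_1)-h(Q)=\inf_Y\ \log\int_{Q_1}e^Y\,d\nu,
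$$

where $Y$ ranges over the affine functions vanishing at $\bar z$. Fix such a $Y$ and put $s:=\int_QY^+d\nu$. Since $\int_QY\,d\nu=0$, we have $\int_Q|Y|\,d\nu=2s$.

Let $I$ be the $\nu$-integral of $|Y|$ over the symmetric difference of $Q$ and $Q_1$, a set of mass at most $\eta$. In both cases the restriction of $\nu$ to $Q\cup Q_1$ is log-concave, with finite mass at least $1$. In particular $I$ is finite. Hölder's inequality and Proposition 2(i) give

$$
I\le\eta^{3/4}\Big(\int_{Q\cup Q_1}Y^4d\nu\Big)^{1/4}\le C_B\,\eta^{3/4}(2s+I).
$$

For $\eta_0$ small enough this implies $I\le4C_B\eta^{3/4}s\le s/2$. Hence $\int_{Q\cap Q_1}Y^+d\nu\ge s/2$, and the Cauchy–Schwarz inequality gives $\int_{Q_1}(Y^+)^2d\nu\ge s^2/4$.

Since $e^Y\ge1+Y+\frac12(Y^+)^2$, we obtain

$$
\int_{Q_1}e^Yd\nu\ \ge\ \nu(Q_1)-4C_B\eta^{3/4}s+\frac{s^2}8\ \ge\ \nu(Q_1)-32C_B^2\,\eta^{3/2}.
$$

For $\eta_0$ small enough, the last expression is at least $e^{-2\eta}$ in case (i) and at least $e^{\eta/2}$ in case (ii). $\square$

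LEMMA 4. *Let $0<\eta\le\eta_0$. If $h(S,0)$ is finite and $|S|\ge N/\eta$, then some $t\in S$ satisfies $h(S\setminus\{t\},0)\ge h(S,0)-2\eta$.*

*Proof.* By Carathéodory's theorem, each point of $K_S$ belongs to all but at most $N$ of the cones $K_{S\setminus\{t\}}$. Hence $\sum_{t\in S}\nu(K_S\setminus K_{S\setminus\{t\}})\le N$. Some term is at most $\eta$, and Lemma 3(i) applies. $\square$

The central step is the following alternative. Either one more index increases $h$, or $\gamma$ can be increased at a small cost.

LEMMA 5. *Let $0<\eta\le\eta_0$ and $0\le\gamma\le1/(2\eta)$, and suppose that $h(S,\gamma)$ is finite. Then at least one of the following statements holds:*

(i) *$h(S\cup\{t\},\gamma)\ge h(S,\gamma)+\eta/2$ for some $t\in T$;*

(ii) *$h(S,\gamma+\tau)\ge h(S,\gamma)-5\eta N\tau$ for all sufficiently small $\tau>0$.*

*Proof.* Let $f_j$ be the distinct Euclidean unit inner normals to the facets of $K_S$, and put $\alpha_j:=\sum_t\mu_t(f_j'z_t)^-$. Then

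$$
Q:=Q(S,\gamma)=\{x:\ f_j'x\ge\gamma\alpha_j\text{ for all }j\}.
$$

Let $\omega_j\ge0$ be the $(N-1)$-dimensional integral of the density of $\nu$ over $Q\cap\{f_j'x=\gamma\alpha_j\}$. It is zero unless this set is a facet of $Q$. Put

$$
\varphi_t:=\sum_j\omega_j(f_j'z_t)^-,\qquad r:=\sum_j\omega_j\alpha_j=\sum_t\mu_t\varphi_t.
$$

The function $e^{-\ell'x}$ decays exponentially on $K_S$. So the divergence theorem applies on $Q$ to the fields $we^{-\ell'x}$, for constant $w$, and $xe^{-\ell'x}$. Since the mean of $\nu$ on $Q$ is $\bar z$, it gives

$$
\ell=\sum_j\omega_jf_j,\qquad \ell'\bar z=N+\gamma r. \tag{8}
$$

We distinguish two cases.

(a) Suppose that $\varphi_t>\eta\,\ell'z_t$ for some $t\in T$. Then $\varphi_t>0$, because $\ell'z_t\ge-\varphi_t$ by (8). The set $Q+[0,sz_t]$ is obtained from $Q$ by attaching a prism to each facet with $f_j'z_t<0$, and these pieces have disjoint interiors. Hence

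$$
\nu(Q+[0,sz_t])=1+\varphi_t\int_0^se^{-\theta\,\ell'z_t}\,d\theta.
$$

As $s\to+\infty$, the last term tends to $\varphi_t/\ell'z_t>\eta$ if $\ell'z_t>0$, and to $+\infty$ otherwise. So it equals $\eta$ for some $s$. Since $Q+[0,sz_t]\subset Q(S\cup\{t\},\gamma)$, Lemma 3(ii) gives (i).

(b) Suppose that $\varphi_t\le\eta\,\ell'z_t$ for all $t\in T$. Summing with weights $\mu_t$ and using (8), we get $r\le\eta(N+\gamma r)$. Hence $r\le2\eta N$.

The set $Q\setminus Q(S,\gamma+\tau)$ is covered by the slabs $Q\cap\{f_j'x<(\gamma+\tau)\alpha_j\}$. The integral of the density over $Q\cap\{f_j'x=s\}$ is upper semicontinuous in $s$, because $Q$ is closed and the density decays exponentially. Therefore

$$
\nu\big(Q\setminus Q(S,\gamma+\tau)\big)\le\tau\sum_j\omega_j\alpha_j+o(\tau)\le2\eta N\tau+o(\tau).
$$

Lemma 3(i) now gives (ii). $\square$

*Proof of Theorem* 2. We first keep the assumptions made at the beginning of this section. Put $\eta:=\min\{\eta_0,1/(2\kappa)\}$ and

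$$
\Phi(\gamma):=\max_{S\subset T}\Big\{h(S,\gamma)-\frac\eta4|S|\Big\}.
$$

The number $\Phi(0)$ is finite, because $\bar z\in int(K_T)$. By Lemma 2(ii), the set

$$
\{\gamma\in[0,1/(2\eta)]:\ \Phi(\gamma)\ge\Phi(0)-5\eta N\gamma\}
$$

has a largest element $\gamma^*$. Let $S$ attain $\Phi(\gamma^*)$. Statement (i) of Lemma 5 would contradict the choice of $S$, so statement (ii) holds. The maximality of $\gamma^*$ then forces $\gamma^*=1/(2\eta)\ge\kappa$. Since $h(S,\gamma^*)$ is finite, $\bar z\in Q(S,\gamma^*)$, and (7) implies (5).

It remains to bound $|S|$. By monotonicity,

$$
h(S,0)-\frac\eta4|S|\ \ge\ \Phi(\gamma^*)\ \ge\ \Phi(0)-\frac52N.
$$

As long as at least $16N/\eta$ indices remain, Lemma 4 lets us delete one of them while lowering $h(\cdot,0)$ by at most $\eta/8$. Each deletion raises the left-hand side by at least $\eta/8$, and that side never exceeds $\Phi(0)$. So at most $20N/\eta$ deletions are possible, and the original set satisfies $|S|\le36N/\eta$.

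Adjoining the constants to a nonzero space $U$ at most doubles its dimension. The theorem is thus proved for finitely supported measures.

Now let $\mu$ be arbitrary, and again write the elements of $U$ as $f'z_t$. Let $V$ be the orthogonal complement of $\{f:\int|f'z_t|\,d\mu=0\}$. Then $z_t\in V$ almost everywhere, and $\int|f'z_t|\,d\mu$ is a norm on $V$. If $V=\{0\}$, take $S=\emptyset$. Otherwise discard the indices with $z_t\notin V$ or $z_t=0$.

Put $J:=\int\|z_t\|_2\,d\mu$. Draw $m$ independent indices from the probability $\|z_t\|_2\,d\mu/J$, and give each draw $t$ the weight $J/(m\|z_t\|_2)$. For the resulting measure $\mu_m$, the functions $f\mapsto\int(f'z_t)^\pm d\mu_m$ are $J$-Lipschitz. By the law of large numbers, they almost surely converge to their counterparts for $\mu$, uniformly on the unit sphere of $V$. Hence some finitely supported $\widetilde\mu$ satisfies

$$
\Big|\int f^\pm d\widetilde\mu-\int f^\pm d\mu\Big|\le\frac1{6\kappa}\int|f|\,d\mu\quad\text{for all }f\in U.
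$$

Choose $S$ for $\widetilde\mu$ and $2\kappa$. Let $f\ge0$ on $S$, and put $I_\pm:=\int f^\pm d\mu$. Then

$$
2\kappa I_--I_+\le\frac{2\kappa+1}{6\kappa}(I_-+I_+)\le\frac12(I_-+I_+).
$$

Thus $(4\kappa-1)I_-\le3I_+$, which implies (5). $\square$

**5. Other bounds for arbitrary norms.** The two propositions of this section complete the proof of Theorem 1(iii).

PROPOSITION 3. *For every norm and every $g>0$, $\ \beta(g)\le2\sqrt n+4n/g$.*

*Proof.* Let $u$ be $g$-admissible with $\|u\|_*=L$, and put $\Sigma:=\mathbb E\,uu'$. For $|s|\le L$ one has $s^2\le4+2L(|s|-1)^+$. Hence $y'\Sigma y\le4+4L/g$ for all $y\in B$.

The vector $u$ lies in the range of $\Sigma$, so $(y'u)^2\le(y'\Sigma y)(u'\Sigma^\dagger u)$, where $\Sigma^\dagger$ is the pseudoinverse. Moreover $\mathbb E\,u'\Sigma^\dagger u\le n$. Maximizing over $y$ and taking expectations gives $L^2\le n(4+4L/g)$, and the claim follows. $\square$

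PROPOSITION 4. *For every norm, $\beta(1)\le3\Lambda$. Moreover, $\Gamma(k)\ge c_0(n/k)\Lambda$ for all $k\ge n$, where $c_0>0$ is universal.*

*Proof.* If $u$ is $1$-admissible, then $\mathbb E|y'u|\le3$ on $B$. Hence $\mathbb E\|u\|_*\le3\Lambda$.

For the second assertion, take nonzero vectors $u_j$ with $\sum_j|y'u_j|\le1$ on $B$ and $\sum_j\|u_j\|_*\ge\Lambda/2$. Apply Proposition 2(ii) to the vectors $(u_j,\|u_j\|_*)\in\mathbb R^{n+1}$. We obtain at most $C_R(n+1)$ nonzero weights with

$$
\sum_jw_j|y'u_j|\le\tfrac32\ \text{ on }B,\qquad \sum_jw_j\|u_j\|_*\ge\Lambda/4.
$$

Keep the $\lceil n/2\rceil$ largest terms of the last sum, or all of them if there are fewer. Their total $L$ is at least a universal multiple of $\Lambda$. The corresponding vectors lie in a subspace $E$ of codimension $\lfloor n/2\rfloor$.

Let $u$ take the value $Lu_j/\|u_j\|_*$ with probability $w_j\|u_j\|_*/L$, for each index kept. Then $u$ is $(2/3)$-admissible. By Theorem 4 and Lemma 1(i),

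$$
\Gamma(k)\ge\frac2{15}\,\beta_E(3k/n)\ge\frac2{15}\cdot\frac{2n}{9k}\,L.\qquad\square
$$

**6. The case of the $p$-norms.** Here $\|\cdot\|=\|\cdot\|_p$ and $1/p+1/q=1$. We denote by $\zeta$ a vector of independent random signs. Recall that the unit ball of an $r$-dimensional normed space has a $\frac12$-net with at most $5^r$ points, and that every linear functional attains at least half of its norm on such a net.

PROPOSITION 5. *For $g\ge1$ one has the following:*

(i) *If $p=1$, then $\beta(g)=1+2n/g$.*

(ii) *If $2\le p\le\infty$, then $\beta(g)\asymp1+\sqrt{n/\log(eg)}$, with universal constants.*

(iii) *If $1<p<2$, then $\beta(g)\asymp1+(n/g)^{1/p}+(n/\log(eg))^{1/q}$, with constants depending only on $p$.*

*Proof.* We start with the lower bounds. If $u$ is uniform on the $2n$ vectors $\pm Le_j$, then

$$
\mathbb E(y'u-1)^+=\frac1{2n}\sum_j(L|y_j|-1)^+.
$$

For $p=1$ and $L\ge1$, this is at most $(L-1)/(2n)$ on $B$, by convexity. For $1<p<2$ it is at most $L^p/(2n)$. Hence $\beta(g)\ge1+2n/g$ and $\beta(g)\ge(2n/g)^{1/p}$, respectively.

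Next put $r=\lceil\log(eg)\rceil$ and $u=\lambda\zeta$, where

$$
\lambda=\tfrac14r^{-1/2}n^{1/p-1/2}\ \text{ if }p\ge2,\qquad \lambda=\tfrac14r^{-1/q}\ \text{ if }1<p<2.
$$

Let $y\in B$. If $p\ge2$, then $\|y\|_2\le n^{1/2-1/p}$. If $p<2$, the $r$ coordinates of largest modulus have $1$-norm at most $r^{1/q}$, and the others have $2$-norm at most $r^{1/2-1/p}$. In both cases $y'u$ is at most $1/4$ plus a weighted sum of independent signs with variance at most $1/(16r)$. By Hoeffding's inequality,

$$
\mathbb E(y'u-1)^+\le\int_{3/4}^\infty e^{-8rs^2}ds\le e^{-r}\le1/g.
$$

Since $\|u\|_q=\frac14(n/r)^{\min\{1/2,\,1/q\}}$ and $\beta\ge1$, all the lower bounds follow. We turn to the upper bounds.

(i) Let $u$ be $g$-admissible with $\|u\|_\infty\ge L$. Summing the defining inequality over $y=\pm e_j$ gives $L-1\le2n/g$.

(ii) Put $r=\min\{n,1+\lfloor\log_{54}g\rfloor\}$. Split the coordinates into $r$ blocks of size at most $m=\lceil n/r\rceil$. Choose $\theta$ uniformly from a $\frac12$-net, with at most $5^r$ points, of the unit $p$-ball of $\mathbb R^r$. Let $y$ equal $|\theta_i|m^{-1/p}\zeta$ on block $i$. Then $y\in B$.

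Fix $u\in\mathbb R^n$, with blocks $u^i$. By the Paley–Zygmund inequality, with probability at least $3/32$ the signed sum over block $i$ is at least

$$
\tfrac12\|u^i\|_2\ge\tfrac12m^{1/2-1/q}\|u^i\|_q.
$$

With probability at least $5^{-r}$, one has $\sum_i|\theta_i|\,\|u^i\|_q\ge\frac12\|u\|_q$. These events are independent, so $y'u\ge\|u\|_q/(4\sqrt m)$ with probability at least $54^{-r}$. Lemma 1(ii) gives

$$
\beta(g)\le4\sqrt m\,(1+54^r/g)\le220\sqrt m.
$$

(iii) By Lemma 1(i), we may assume that $g$ exceeds a constant depending on $p$. Put

$$
\epsilon:=\frac{q/p-1}{4},\qquad w_j:=\tfrac12(1-2^{-\epsilon})2^{-\epsilon j},\qquad r:=\min\{n,\lfloor\log_5(g/8)\rfloor\}.
$$

Let $s_0$ be the smallest of the numbers $1,2,4,\dots$ that exceeds $9n/(gw_0^2)$. Let $s_j:=2^{-j}s_0$ for those $j\ge0$ with $s_j\ge1$. For large $g$ we have $r\ge1$ and $s_0\le n$.

Define a random $y\in B$ as follows. With probability $1/2$, choose a uniform $r$-element set $I$ of coordinates, and then a uniform point of a $\frac12$-net, with at most $5^r$ points, of the unit $p$-ball of $\mathbb R^I$. With probability $w_j$, let $y$ equal $s_j^{-1/p}\zeta$ on a uniform $s_j$-element set and zero elsewhere. With the remaining probability, let $y=0_n$.

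Fix $u$ with $\mathbb E(y'u-1)^+\le1/g$. We estimate its small and large coordinates separately. Both estimates use the fact that a sum of numbers in $[0,1]$, sampled without replacement, has variance at most its mean.

The first component of the mixture gives $\mathbb P(\|u_I\|_q\ge4)\le2\cdot5^r/g\le1/4$. Hence the sum $\sum_{i\in I}\min\{1,|u_i|/4\}^q$ is at least $1$ with probability at most $1/4$. By Chebyshev's inequality its mean is less than $4$. Thus

$$
\sum_{|u_i|<4}|u_i|^q\le4^{q+1}\,n/r. \tag{9}
$$

Let $N_j$ be the number of coordinates with $|u_i|\ge4s_j^{1/p}$. In the $j$th component, let $R$ count how many of them lie in the support of $y$, and put $M:=\mathbb ER=s_jN_j/n$. Given the support, Khintchine's inequality shows that the mean of $(y'u)^+$ is at least $\sqrt{2R}$. So the mean of $(y'u-1)^+$ is at least $\frac25\sqrt R$.

Since $\mathbb ER^2\le M+M^2$, Hölder's inequality gives

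$$
\frac M{\sqrt{1+M}}\le\mathbb E\sqrt R\le\frac5{2gw_j}.
$$

It follows that $M\le9/(gw_j^2)$, and hence $N_j<2^{(1+2\epsilon)j}$. In particular $N_0=0$. Consequently,

$$
\sum_{|u_i|\ge4}|u_i|^q\le\sum_{j\ge1}N_j\big(4s_{j-1}^{1/p}\big)^q\le4^q(2s_0)^{q/p}\sum_{j\ge1}2^{-2\epsilon j}. \tag{10}
$$

Finally, $s_0$ is at most a constant depending on $p$ times $1+n/g$. The claim follows from (9), (10), and Lemma 1(ii). $\square$

**7. Examples and counterexamples.** The first example shows that the size $O(\kappa N)$ in Theorem 2 cannot be reduced, even when $\kappa$ grows exponentially with $N$.

*Example* 1. Let $N=2m$ and $12\le\kappa\le e^{m/16}$, and put $M=\lceil\kappa/6\rceil-1$. There are Euclidean unit vectors $y_1,\dots,y_M\in\mathbb R^m$ with $|y_j'y_l|\le1/2$ for $j\ne l$. Indeed, normalized random sign vectors fail to have this property with probability less than $M^2e^{-m/8}\le1$.

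Let $\mu$ be the uniform probability on $T=\{1,\dots,M\}\times\{1,\dots,m\}$. Let $U$ consist of the functions

$$
f(j,i)=\xi_i-y_j'u,\qquad u,\xi\in\mathbb R^m.
$$

If $|S|\le Mm/2$, some $l$ is the first entry of at most $m/2$ pairs in $S$. Take $u=2y_l$, and put $\xi_i=2$ if $(l,i)\in S$ and $\xi_i=1$ otherwise. Then $f\ge0$ on $S$ and $f\le3$ everywhere, whereas $\int f^-d\mu\ge1/(2M)>3/\kappa$. So (5) fails. Every set satisfying (5) therefore has more than $Mm/2\ge\kappa N/48$ elements.

In [11, Examples 5 and 6], a redundant constraint changes the distance to solvability of an unsolvable problem. For a stably solvable problem, adding convex combinations of the constraints cannot change $\rho(\pi)$. It can, however, change the size of a well-conditioned subproblem from quadratic to linear.

*Example* 2. Use the $1$-norm and let $n=2m$. Take all right-hand sides equal to $-1$, the objective vector $c=-(0_m,\mathbf 1)$, and the coefficient vectors

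$$
(\pm e_j,-me_i),\qquad(0_m,-me_i),\qquad(0_m,\mathbf 1),\qquad 1\le i,j\le m.
$$

On the set where $a_t'x\le1$ for all $t$, the maximum of $\|x\|_\infty$ is $2$, attained at $(2e_1,\mathbf 1/m)$. Hence $\rho(\pi)=1/2$.

Among any $k$ constraints, one of the $2m$ vectors $\pm e_j$ occurs as the first component at most $k/(2m)$ times. Call it $y$ and put $L=1+2m^2/k$. Let $\xi_i=L-1$ if $(y,-me_i)$ was selected, and $\xi_i=0$ otherwise. The point $x=(Ly,\xi/m)$ satisfies $a'x\le1$ on $Z_S^-$. So every stably solvable subproblem with $k$ constraints has

$$
\rho(\pi_S)\le1/L<2k/n^2.
$$

Now add the $2n$ constraints $\pm\frac12x_l\ge-1$. They are convex combinations of the original ones, so $H$, $Z^-$, and $\rho(\pi)$ do not change. Yet these $2n$ constraints alone form a subproblem at distance at least $1/2$ from unsolvability.

**8. Relation to earlier work.** Through Proposition 1, the study of $\Gamma(k)$ becomes a quantitative Steinitz problem: one must select few points whose convex hull contains a large ball.

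Bárány, Katchalski, and Pach [3] introduced this problem for the Euclidean norm and $2n$ points. Ivanov and Naszódi [19], building on [1], obtained a loss of $O(n^2)$ in that setting and showed that order $\sqrt n$ is unavoidable. In the polar formulation, Brazitikos [7] obtained $O(n^{3/2})$ with $O(n)$ sets, and Dillon and Soberón [13] reached the order $\sqrt n$ for the Euclidean diameter with much larger subfamilies. Friedland [15] has recently proved Helly theorems with linearly many sets by variational sparsification. We make no priority claim for the Euclidean case with $k$ proportional to $n$. The contribution of Theorem 1 is the joint dependence on the norm and on $k$.

The Euclidean lower bound $\sqrt{n/\log(k/n)}$ is classical in the approximation of the sphere by polytopes; see, e.g., [2]. For a centrally symmetric set of coefficient vectors, $O(n)$ points give a loss of $O(\sqrt n)$ in every norm [4]. The term $n^2/k$ is thus caused by the one-sided nature of inequality constraints.

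Theorem 2 has two close relatives. The $\varepsilon$-net theorem [17], applied to polytopal approximation in [21], bounds the measure of the violated constraints rather than the size of the violation. It carries a logarithmic factor, which is necessary for half-spaces [20]. The theorem of Reis and Rothvoss [23] preserves $\int|f|$ within relative error $\varepsilon$ using $O(N/\varepsilon^2)$ points. An error $1/\kappa$ of that two-sided kind costs order $\kappa^2N$ points, whereas (5) costs order $\kappa N$.

Several ideas in the proofs come from elsewhere. The use of the volume of a Minkowski difference with a zonotope is due to Reis and Rothvoss [23]. Alternating between adding a point and advancing a barrier goes back to Batson, Spielman, and Srivastava [5]. The quantity $-h(Q)$ is the entropic barrier of Bubeck and Eldan [8], evaluated at $\bar z$. The counting in Lemma 4 is familiar from the scenario approach [9]. The minimax step in Theorem 3 follows the pattern of Pietsch's domination theorem [22], and $\beta$ is related to the approximation of convex bodies by measure-generated sets [18].

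Three questions are not settled here. We do not know whether Theorem 1(ii) extends, with some universal constant, to all norms. Our upper bounds do not cover $2n\le k<C_0n$. Finally, the proof of Theorem 2 establishes existence and does not give a polynomial-time algorithm.
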